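\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\Ex{\mathbf{E}}
\def\MM{\mathbb{M}}
\def\cR{\mathcal{R}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\dd{{\rm d}}
\def\Id{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On Parameter Estimation for a Hidden Ornstein-Uhlenbeck Process from
Adaptive Linear Readings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ergodic Ornstein-Uhlenbeck process is observed in white noise on $[0,T]$,
but the statistician receives only $N$ linear functionals of the observations.
Each functional may depend on the values of the earlier ones. Under regularity
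conditions, which we verify for the scalar model, we find the exact local
asymptotic minimax quadratic risk in two cases: for a real function of the
parameter when $N=\lfloor\rho T\rfloor$, and for the whole parameter when
$N\to\infty$, $N=o(T)$. The bounds are attained by recurrent one-step
estimators. In the scalar model with $N=\lfloor\rho T\rfloor$ and one unknown
coefficient, a fixed low-frequency design is optimal. If the mean-reversion
rate and the volatility are both unknown, either of them can be estimated
strictly better than with any fixed or two-stage design, even one tuned to the
true parameter. The gain comes from one last reading. It is at most a factor
of two, and this constant is sharp.
\end{abstract}

\section{Introduction}

Consider the equations
\begin{align}
\label{X}
\dd X_t&=aY_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\\
\label{Y}
\dd Y_t&=-fY_t\,\dd t+b\,\dd V_t,\qquad 0\le t\le T,
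\end{align}
with positive $a,b,f,\sigma$. The Wiener processes $W,V$ and the centered
Gaussian variable $Y_0$ are independent. The process $Y$ is hidden, while
$\sigma$ and the law of $Y_0$ are known. The unknown parameter $\vartheta$ is
one of $f$, $b$, $a$, $(f,b)$, $(f,a)$. It ranges over a bounded open interval
or rectangle $\Theta$ on which its coordinates are bounded away from zero. We
call these the {\it five scalar cases}.

Kutoyants \cite{K19} estimates a one-dimensional $\vartheta$ in two steps. His
preliminary estimator uses only the $K$ increments $X_k-X_{k-1}$ and has mean
square error at most $C/K$. The One-step MLE-process then uses the continuous
trajectory and reaches the inverse Fisher information. The pairs $(f,b)$ and
$(f,a)$ are discussed at the end of \cite{K19} and studied in \cite{K23}; for
a coupled system see \cite{GG26}.

We ask how far the first step can be improved. An increment is one of many
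linear functionals that could be read once per unit of time. What is the best
constant $C$ over all choices of these functionals? Can it be as small as for
the One-step MLE-process?

A {\it design with $N$ readings} is a rule which produces
\begin{align}
\label{design}
\eta_k=\int_0^T\varphi_k(t)\,\dd X_t,\qquad k=1,\ldots,N.
\end{align}
Here $\varphi_k$ has bounded variation and depends measurably on
$\eta_1,\ldots,\eta_{k-1}$ and on an independent randomization $U$. The
integral is defined pathwise, by parts. An estimator is a function of
$U,\eta_1,\ldots,\eta_N$. This covers samples of $X$ at times chosen from
earlier readings, local averages, Fourier coefficients, random projections, and
values of Kalman-Bucy filters tuned by earlier readings.

A sequence of designs is {\it two-stage} if all the $\varphi_k$ are determined
by $U$ and the first $n=o(N)$ readings. This class contains the usual scheme in
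which a pilot estimate selects the design. It also contains all fixed designs,
including the locally optimal ones in the sense of Chernoff \cite{Ch53}, which
may depend on the point $\vartheta_0$ where the risk is evaluated.

Let $S(\vartheta,\lambda)=\sigma^2+a^2b^2/(\lambda^2+f^2)$ and
$z=\nabla_\vartheta\ln S$. Fix a rate $\rho>0$. For a function $h\ge0$ on
$(0,\infty)$ put
\[
\cM(h)=\sup\Big\{\frac1{2\pi}\int_Bh(\lambda)\,\dd\lambda:\
B\subset(0,\infty),\ |B|\le\pi\rho\Big\},
\]
where $|B|$ is Lebesgue measure. For a direction $u$ let
$g=u^\top z(\vartheta,\cdot)$, with positive and negative parts $g_\pm$, and
set
\begin{align}
\label{J}
J(\vartheta,u)=\cM(g_+^2)+\cM(g_-^2),\qquad J^\circ(\vartheta,u)=\cM(g^2).
\end{align}
For a smooth real function $\psi(\vartheta)$ with non-vanishing gradient define
\begin{align}
\label{R}
\frac1{\cR(\vartheta)}=\min_{u^\top\nabla\psi(\vartheta)=1}J(\vartheta,u),\qquad
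\frac1{\cR^\circ(\vartheta)}=\min_{u^\top\nabla\psi(\vartheta)=1}J^\circ(\vartheta,u).
\end{align}
In the five scalar cases we prove the following, as $T\to\infty$.
\begin{itemize}
\item If $N=\lfloor\rho T\rfloor$, the local asymptotic minimax mean square
error for $\psi(\vartheta)$ is $\cR/T$ over all designs and $\cR^\circ/T$ over
two-stage designs (Theorem \ref{T1}). No finite $\rho$ gives the efficiency of
the continuous trajectory.
\item If $N\to\infty$ and $N=o(T)$, we find the corresponding two risks for the
whole parameter and any quadratic loss (Theorem \ref{T2}).
\item With one unknown coefficient, $\cR=\cR^\circ$. With $\vartheta=(f,b)$ and
$\psi=f$ or $\psi=b$, we have $\cR<\cR^\circ\le2\cR$ for every $\rho$ and
$\vartheta$. In this case the asymptotic relative mean square error for $f$ is
at least $2/N$ over two-stage designs and at least $1/N$ over all designs. Both
values are approached as $\rho/f\to0$ and $ab/(\sigma f)\to\infty$ (Section
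\ref{scalar}).
\end{itemize}
Both theorems are proved for a hidden process of any dimension, under
conditions A1 and A2 below.

The closest earlier work that we know is that of Kadota and Shepp \cite{KS67}.
They found the best $N$ {\it fixed} linear observables for discriminating two
Gaussian signals, and $J^\circ$ is the local, stationary form of their
eigenvalue rule. The selection of a best set of frequencies of given measure
also governs capacity and distortion under sub-Nyquist sampling
\cite{CGE14,KEG18}. Fixed sampling times for the parameters of an
Ornstein-Uhlenbeck process are optimized in \cite{ZA09}. For linear problems
under a known Gaussian measure, adaptive choice of the functionals does not
help \cite{WW84,TWW88}. It can help when a sparse structure has to be located
\cite{CLS14}. The gain found here has another source, since it persists
against designs tuned to the true parameter. To our knowledge the adaptive
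bounds below are new.

Several tools are borrowed. The plan of a pilot followed by a one-step
correction is taken from \cite{K17,K19} and goes back to Le Cam. Trigonometric
statistics on short windows were used for noisy observations by Reiss
\cite{R11}. That an inner product of two vectors of length $N$ can be computed
by $N+1$ adaptive linear queries is folklore in query complexity. Proposition
\ref{P2} shows that, for Gaussian data, no adaptive rule gains more than this
device does.

\section{Conditions and preliminary estimator}

Up to the end of Section \ref{sparse} the processes $Y$ and $V$ may be vectors.
Then $a$ is a row and $f,b$ are matrices. They are twice continuously
differentiable functions of $\vartheta$ near $\bar\Theta$, where
$\Theta\subset\mathbb R^p$ is open, bounded and convex. We put
\[
S(\vartheta,\lambda)=\sigma^2+\big|a(i\lambda+f)^{-1}b\big|^2,\qquad
z=\nabla_\vartheta\ln S,\qquad
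{\rm I}(\vartheta)=\frac1{2\pi}\int_0^\infty zz^\top\dd\lambda,
\]
and keep the definitions \eqref{J} and \eqref{R}. By Whittle's formula,
${\rm I}(\vartheta)$ is the Fisher information of the continuous trajectory per
unit of time.

{\bf A1.} {\it For all $\vartheta\in\bar\Theta$ the eigenvalues of $f$ have
positive real parts and ${\rm I}(\vartheta)$ is nonsingular.}

{\bf A2.} {\it There are estimators $\bar\vartheta_n\in\bar\Theta$, based on
$X_1,\ldots,X_n$, such that
$\sup_{\vartheta\in\bar\Theta}\Ex_\vartheta|\bar\vartheta_n-\vartheta|^4\le Cn^{-2}$.}

Condition A1 is assumed throughout; A2 is needed only to attain the bounds.
The constants $c,C>0$ and the $O(\cdot)$ terms are uniform in $T$ and
$\vartheta\in\bar\Theta$.

We note two consequences of A1. First, solving \eqref{Y} shows that the
covariance of $aY_t$ and $aY_s$ is $\kappa(t-s)+\kappa_1(t,s)$, where $\kappa$
is the stationary covariance, with Fourier transform $S-\sigma^2$, and
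\begin{align}
\label{cov}
|\kappa(t)|\le Ce^{-c|t|},\qquad |\kappa_1(t,s)|\le Ce^{-c(t+s)}.
\end{align}
The same bounds hold for the first two derivatives in $\vartheta$. Second, for
$u\ne0$ the function $g=u^\top z$ is a nonzero rational function of $\lambda$
of bounded degree, and $|g|\le C|u|/(1+\lambda^2)$. Hence it takes each value a
bounded number of times and has total variation at most $C|u|$.

The following proposition is essentially contained in \cite{K19,K23}.

\begin{proposition}
\label{P1}
Conditions A1 and A2 hold in the five scalar cases.
\end{proposition}
{\bf Proof.} With $r^2=f^2+a^2b^2/\sigma^2$, the possible components of $z$ are
\begin{align}
\label{z}
z_f=-\frac{2f(r^2-f^2)}{(\lambda^2+f^2)(\lambda^2+r^2)},\qquad
z_b=\frac{2(r^2-f^2)}{b(\lambda^2+r^2)},\qquad z_a=\frac ba\,z_b.
\end{align}
Since $z_f/z_b$ is not constant, A1 holds. Take the two statistics of
\cite{K19},
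\[
\mathbb S_n=\frac1n\sum_{k=1}^n(X_k-X_{k-1})^2,\qquad
\mathbb R_n=\frac1n\sum_{k=2}^n(X_k-X_{k-1})(X_{k-1}-X_{k-2}).
\]
Here $\kappa(t)=a^2b^2e^{-f|t|}/(2f)$. By \eqref{cov} their variances are
$O(1/n)$, and their vector of means is $\Phi(\vartheta)+O(1/n)$, where
\[
\Phi_1=\sigma^2+\frac{a^2b^2}{f^3}(e^{-f}-1+f),\qquad
\Phi_2=\frac{a^2b^2}{2f^3}(1-e^{-f})^2.
\]
The fourth central moment of a Gaussian quadratic form is at most 15 times its
squared variance. Thus
$\Ex_\vartheta|(\mathbb S_n,\mathbb R_n)-\Phi(\vartheta)|^4\le Cn^{-2}$.

The ratio $(\Phi_1-\sigma^2)/\Phi_2$ depends only on $f$, and its derivative is
$4e^{-f}(\sinh f-f)/(1-e^{-f})^3>0$. So $f$, then $ab$, and therefore
$\vartheta$, are Lipschitz functions of $\Phi$ on $\Phi(\bar\Theta)$. Let
$\bar\vartheta_n$ minimize $|(\mathbb S_n,\mathbb R_n)-\Phi(\cdot)|$ over
$\bar\Theta$. Then
$|\bar\vartheta_n-\vartheta|\le C|(\mathbb S_n,\mathbb R_n)-\Phi(\vartheta)|$,
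which gives A2. \hfill$\square$

\section{Information in $N$ readings}

Let $\Sigma=\Sigma_\vartheta$ be the operator on $L^2[0,T]$ such that
$\Var_\vartheta\int\varphi\,\dd X=\langle\varphi,\Sigma\varphi\rangle$. It is
$\sigma^2\Id$ plus the integral operator with kernel
$\kappa(t-s)+\kappa_1(t,s)$. We write $|\cdot|$ for the norm of a vector, and
$\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ for the Hilbert-Schmidt,
operator and trace norms. A dot denotes the derivative in $\vartheta$ in a
direction $u$.

Suppose that the interval of observation is cut into $m$ windows
$[t_k,t_k+\ell)$ of length $\ell\ge1$. We use the orthonormal basis
\[
e_{kj}(t)=\sqrt{2/\ell}\,\sin\big(\lambda_j(t-t_k)\big)\,
\mathbf 1_{[t_k,t_k+\ell)}(t),\qquad\lambda_j=\pi j/\ell,\quad j\ge1.
\]
Define $D$ by $De_{kj}=S(\vartheta,\lambda_j)e_{kj}$ and put $R=\Sigma-D$. Both
$\Sigma$ and $D$ are at least $\sigma^2\Id$. By \eqref{cov}, they and their
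first two derivatives have bounded operator norms.

\begin{lemma}
\label{L1}
We have $|Re_{kj}|\le C\ell^{-1/2}$ and $|\dot Re_{kj}|\le C|u|\ell^{-1/2}$. If
$m=1$, then $\|R\|\le C$ and $\|\dot R\|\le C|u|$.
\end{lemma}
{\bf Proof.} Let $e=e_{kj}$, and let $\tilde e$ be the sinusoid on the real
line that agrees with $e$ on its window. Then
$\kappa*\tilde e=(S(\vartheta,\lambda_j)-\sigma^2)\tilde e$. So
$Re-\kappa_1e$ equals $\kappa*(e-\tilde e)$ on the window and $\kappa*e$
outside it. In both cases it is bounded by $C\ell^{-1/2}e^{-cd(t)}$, where
$d(t)$ is the distance from $t$ to the nearer end of the window. Also
$|(\kappa_1e)(t)|\le C\ell^{-1/2}e^{-ct}$. This proves the first bound.

If $m=1$, the operator $D-\sigma^2\Id$ convolves $\kappa$ with the odd
$2\ell$-periodic extension of a function. Hence $R$ has the kernel
\[
\kappa_1(t,s)-\sum_{i\ne0}\kappa(t-s+2i\ell)+\sum_{i\in\mathbb Z}\kappa(t+s+2i\ell).
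\]
It is bounded by $C(e^{-c(t+s)}+e^{-c(2\ell-t-s)})$, so $\|R\|\le C$. Since $R$
is linear in $(\kappa,\kappa_1)$, the same arguments apply to $\dot R$.
\hfill$\square$

Consider now any design \eqref{design}. For lower bounds we may assume that
$\varphi_1,\ldots,\varphi_N$ are linearly independent. Indeed, a redundant
reading can be computed from the earlier ones, and we can read instead the
first basis function outside their span. This change preserves the two-stage
property. Let $\cI(\vartheta)$ be the Fisher information matrix of
$(U,\eta_1,\ldots,\eta_N)$.

Fix $\vartheta$ and a factorization $\Sigma=HH^*$ with $H$ bounded and
invertible. Put
\[
A=H^{-1}\dot\Sigma(H^*)^{-1}.
\]
This is a self-adjoint Hilbert-Schmidt operator. Let $\alpha_j^\pm(A)$ be the
positive eigenvalues of $\pm A$ in decreasing order, completed by zeros. Let
$P$ be the random orthogonal projection onto the span of
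$H^*\varphi_1,\ldots,H^*\varphi_N$, and let $Q=\Id-P$. These projections do not
depend on $u$.

\begin{proposition}
\label{P2}
For every design with $N$ readings,
\begin{align}
\label{info}
u^\top\cI u\le\frac12\Ex_\vartheta\|A-QAQ\|^2
\le\frac12\sum_{j=1}^N\big[\alpha_j^+(A)^2+\alpha_j^-(A)^2\big].
\end{align}
If all the $\varphi_k$ are determined by $U$ and the first $n$ readings, then
\begin{align}
\label{info0}
u^\top\cI u\le\frac12\Ex_\vartheta\|PAP\|^2+2n\|A\|_{\rm op}^2.
\end{align}
\end{proposition}
{\bf Proof.} Let $\cG_k$ be generated by $U,\eta_1,\ldots,\eta_k$. Given
$\cG_{k-1}$, the function $\varphi_k$ is not random. By induction on $k$, the
conditional law of $X$ given $\cG_k$ is therefore the Gaussian law obtained by
treating $\varphi_1,\ldots,\varphi_k$ as fixed (a standard fact, see
\cite{TWW88}). Multiplying the conditional densities, we find that
$\eta=(\eta_1,\ldots,\eta_N)$ has, given $U$, the density
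\[
L(\vartheta,y)=\det(2\pi G)^{-1/2}\exp\big(-\tfrac12y^\top G^{-1}y\big),\qquad
G_{jk}=\langle\varphi_j,\Sigma_\vartheta\varphi_k\rangle,
\]
where the $\varphi_k$ are evaluated along $y$.

Orthonormalize: $H^*\varphi_k=\sum_{j\le k}\Lambda_{kj}v_j$ with
$\Lambda_{kk}>0$. The vector $v_k$ is $\cG_{k-1}$-measurable. We have
$G=\Lambda\Lambda^\top$ and $\dot G=\Lambda B\Lambda^\top$, where
$B_{jk}=\langle v_j,Av_k\rangle$. The $k$-th component $\zeta_k$ of
$\Lambda^{-1}\eta$ is $\eta_k$ standardized by its conditional mean and
variance. So it is ${\cal N}(0,1)$ and independent of $\cG_{k-1}$. With
$x_k=\sum_{j\le k}\zeta_jv_j$, the score in the direction $u$ is
\[
\frac12\big(\zeta^\top B\zeta-\tr B\big)
=\sum_{k=1}^N\Big[\frac12B_{kk}(\zeta_k^2-1)+\zeta_k\langle v_k,Ax_{k-1}\rangle\Big].
\]
The summands are square integrable martingale differences. Hence
\begin{align}
\label{sum}
u^\top\cI u=\sum_{k=1}^N\Ex_\vartheta\Big[\frac12B_{kk}^2+\langle v_k,Ax_{k-1}\rangle^2\Big].
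\end{align}

A single term of this sum can be of order $N$, because $v_k$ may be aligned
with $Ax_{k-1}$. We therefore keep track of the part of $Ax_k$ that has not
been used. Let $Q_k$ be the projection onto the orthogonal complement of
$v_1,\ldots,v_k$. It is $\cG_{k-1}$-measurable, and
$Q_kAx_k=Q_kAx_{k-1}+\zeta_kQ_kAv_k$. Thus
\[
\Ex_\vartheta|Q_kAx_k|^2=\Ex_\vartheta|Q_{k-1}Ax_{k-1}|^2
-\Ex_\vartheta\langle v_k,Ax_{k-1}\rangle^2+\Ex_\vartheta|Q_kAv_k|^2.
\]
Removing one row and one column gives
\[
\|Q_{k-1}AQ_{k-1}\|^2-\|Q_kAQ_k\|^2=B_{kk}^2+2|Q_kAv_k|^2.
\]
We sum both relations over $k$ and substitute in \eqref{sum}:
\begin{align}
\label{identity}
u^\top\cI u=\frac12\|A\|^2-\frac12\Ex_\vartheta\|QAQ\|^2-\Ex_\vartheta|QAx_N|^2.
\end{align}
The block decomposition of $A$ shows that
\begin{align}
\label{blocks}
\|A\|^2-\|QAQ\|^2=\|A-QAQ\|^2=2\tr PA^2-\|PAP\|^2.
\end{align}
This gives the first inequality in \eqref{info}. The range of $Q$ has
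codimension $N$, so the minimax principle gives
$\alpha_j^\pm(QAQ)\ge\alpha_{j+N}^\pm(A)$. Consequently, for any self-adjoint
Hilbert-Schmidt $A$,
\begin{align}
\label{interlace}
\|A-QAQ\|^2\le\sum_{j=1}^N\big[\alpha_j^+(A)^2+\alpha_j^-(A)^2\big],
\end{align}
and \eqref{info} follows.

For \eqref{info0}, apply \eqref{identity} and \eqref{blocks} to the first $n$
readings. The terms $k\le n$ of \eqref{sum} then contribute at most
$n\|A\|^2_{\rm op}$. All the $v_k$ are $\cG_n$-measurable, so for $k>n$
\[
\Ex_\vartheta\langle v_k,Ax_{k-1}\rangle^2
=\Ex_\vartheta\langle v_k,Ax_n\rangle^2+\Ex_\vartheta\sum_{n<j<k}B_{jk}^2.
\]
By Bessel's inequality the first terms on the right sum to at most
$n\|A\|_{\rm op}^2$. What remains of \eqref{sum} is at most
$\frac12\Ex_\vartheta\sum_{j,k}B_{jk}^2=\frac12\Ex_\vartheta\|PAP\|^2$.
\hfill$\square$

We apply this with one window, $\ell=T$, and write $e_j$ for the basis. Take
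\[
H=D^{1/2}(\Id+F)^{1/2},\qquad F=D^{-1/2}RD^{-1/2}.
\]
The spectrum of $\Id+F$ lies in $[c,C]$ and $\|F\|\le C$ by Lemma \ref{L1}, so
$\|(\Id+F)^{-1/2}-\Id\|\le C$. Using Lemma \ref{L1} again, we obtain
$\|A-A_0\|\le C|u|$, where
\[
A_0=D^{-1}\dot D,\qquad A_0e_j=g(\pi j/T)\,e_j,\qquad g=u^\top z(\vartheta,\cdot).
\]
The maps $A\mapsto A-QAQ$ and $A\mapsto PAP$ are linear contractions in the
Hilbert-Schmidt norm. By \eqref{blocks}, their values at $A_0$ have norm at
most $C|u|\sqrt N$. Proposition \ref{P2} therefore gives
\begin{align}
\label{diag}
u^\top\cI u&\le\tfrac12\Ex_\vartheta\|A_0-QA_0Q\|^2+C|u|^2\sqrt N
&&\text{(all designs)},\\
\label{diag0}
u^\top\cI u&\le\tfrac12\Ex_\vartheta\tr PA_0^2+C|u|^2(n+\sqrt N)
&&\text{(two-stage designs)}.
\end{align}

To pass from information to risk we use the van Trees inequality \cite{GL95}.
Let $q$ be a smooth density supported in a ball
$\{|\vartheta-\vartheta_0|\le\nu\}\subset\Theta$, with finite information
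matrix ${\rm I}_q=\int\nabla q\nabla q^\top/q$. For every estimator $\hat\psi$
and every $u\ne0$,
\begin{align}
\label{vT}
\int\Ex_\vartheta\big(\hat\psi-\psi(\vartheta)\big)^2q\,\dd\vartheta\ge
\frac{\big(\int u^\top\nabla\psi\;q\,\dd\vartheta\big)^2}{u^\top\mathbb Bu},
\qquad\mathbb B=\int\cI\,q\,\dd\vartheta+{\rm I}_q.
\end{align}
Its proof is an integration by parts in $\vartheta$ followed by the
Cauchy-Schwarz inequality. It applies to every design, because $L$ is positive
and continuously differentiable in $\vartheta$, and the score is centered and
square integrable.

\section{One-step estimator. Case $N=\lfloor\rho T\rfloor$}

Let $\psi$ be twice continuously differentiable, with $\nabla\psi\ne0$ on
$\bar\Theta$. We first describe the solution of \eqref{R}. For every integrable
$h\ge0$ and every $\tau\ge0$,
\begin{align}
\label{thr}
\cM(h)\le\frac{\rho\tau}2+\frac1{2\pi}\int_0^\infty(h-\tau)_+\,\dd\lambda.
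\end{align}
Let $h$ be one of $g_+^2,g_-^2,g^2$. Denote by $\tau(h)$ the smallest
$\tau\ge0$ with $|\{h>\tau\}|\le\pi\rho$, and put $B(h)=\{h>\tau(h)\}$. The
level sets of $g$ are finite, so either $\tau(h)=0$ or $|B(h)|=\pi\rho$. Hence
$\cM(h)$ is attained on $B(h)$, and \eqref{thr} is an equality at
$\tau=\tau(h)$. The set $B(h)$ is a union of a bounded number of intervals.

The functions $J,J^\circ$ are continuous, homogeneous of degree two in $u$, and
positive for $u\ne0$. So $\cR,\cR^\circ$ are continuous and positive on
$\bar\Theta$, and the minimizers in \eqref{R} are bounded. Choose minimizers
$u(\vartheta)$ and $u^\circ(\vartheta)$ measurably and define
\begin{align*}
w(\vartheta,\cdot)&=g\,\mathbf 1_{B(g_+^2)\cup B(g_-^2)}
&&\text{with }g=u(\vartheta)^\top z,\\
w^\circ(\vartheta,\cdot)&=g\,\mathbf 1_{B(g^2)}
&&\text{with }g=u^\circ(\vartheta)^\top z.
\end{align*}
These functions are uniformly bounded and have uniformly bounded variation in
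$\lambda$.

\begin{lemma}
\label{L2}
We have
\begin{align}
\label{normal}
\frac1{2\pi}\int_0^\infty wz\,\dd\lambda=\frac{\nabla\psi}{\cR},\qquad
\frac1{2\pi}\int_0^\infty w^2\,\dd\lambda=\frac1{\cR},
\end{align}
and the same identities hold for $w^\circ,\cR^\circ$.
\end{lemma}
{\bf Proof.} The second identity is the definition of $\cR$. Fix the thresholds
$\tau(g_\pm^2)$ corresponding to $u=u(\vartheta)$. For another direction $u'$,
bound the two terms of $J(\vartheta,u')$ by \eqref{thr} with these thresholds,
and call the result $\bar J(u')$. Then $\bar J\ge J$, with equality at $u$.
Therefore $u$ also minimizes $\bar J$ on the hyperplane
$u'^\top\nabla\psi=1$.

The integrands in $\bar J$ are locally Lipschitz in $u'$ with the integrable
constant $C|z|^2$. They are differentiable at $u$ for all but finitely many
$\lambda$. By dominated convergence
$\nabla\bar J(u)=\pi^{-1}\int wz\,\dd\lambda$. This vector must be proportional
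to $\nabla\psi$, and multiplication by $u^\top$ identifies the factor. For
$w^\circ$ the proof is the same, with one threshold. \hfill$\square$

Next we prepare the correction term, in a form that will also serve in Section
\ref{sparse}. The first $n$ readings are $X_1,\ldots,X_n$; they give the
preliminary estimator $\bar\vartheta=\bar\vartheta_n$. The interval $[n,T]$ is
cut into $m$ windows of length $\ell$. These numbers will be chosen so that,
for some $\varepsilon=\varepsilon_T\to0$,
\begin{align}
\label{tuning}
\varepsilon\ge cN^{-1/4},\qquad c\varepsilon N\le n\le C\varepsilon N,\qquad
\ell\ge c\varepsilon^{-2}.
\end{align}
Put
\[
\xi_{kj}=S(\bar\vartheta,\lambda_j)^{-1/2}\int e_{kj}\,\dd X,\qquad
z_j=z(\bar\vartheta,\lambda_j).
\]
Let $\xi$ be a vector of at most $CN$ of these variables, and let $M$ be a
symmetric matrix with $\|M\|_{\rm op}\le C$. Both the selection and $M$ may
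depend on $\bar\vartheta$. Let $\cF_n$ be generated by $X$ and $Y$ up to time
$n$. The conditional covariance matrix $\Gamma_\vartheta$ of $\xi$ given
$\cF_n$ is a known function of $\vartheta$ and $\bar\vartheta$. Define
\begin{align}
\label{Delta}
\Delta=\tfrac12\xi^\top M\xi-\tfrac12\tr M\Gamma_{\bar\vartheta}.
\end{align}

\begin{lemma}
\label{L3}
Under A1, A2 and \eqref{tuning},
\[
\Ex_\vartheta(\Delta|\cF_n)=\frac12\sum_{k,j}M_{kj,kj}\,z_j^\top(\vartheta-\bar\vartheta)+r_1,
\qquad\Var_\vartheta(\Delta|\cF_n)=\frac12\|M\|^2+r_2,
\]
where $\Ex_\vartheta r_1^2+\Ex_\vartheta|r_2|=o(N)$ uniformly on $\bar\Theta$.
\end{lemma}
{\bf Proof.} Given $\cF_n$, the vector $\xi$ is Gaussian. Its mean $\beta$
comes from the signal $ae^{-f(t-n)}Y_n$, so $|\beta|\le C|Y_n|$ by Bessel's
inequality. Its covariance $\Gamma_\vartheta$ is the compression of
$D_{\bar\vartheta}^{-1/2}\Sigma_\vartheta D_{\bar\vartheta}^{-1/2}$ to the
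selected basis functions. Here $\Sigma_\vartheta$ refers to the system on
$[n,T]$ started from zero, to which Lemma \ref{L1} applies.

The trace norm of a compression of $R$ is at most $\sum|Re_{kj}|$, the sum
being over the selected functions. This is $O(N\varepsilon)$, and the same
holds for the first derivatives of $R$. With
$\delta=|\vartheta-\bar\vartheta|$, Taylor's formula gives
\begin{align*}
\big\|\Gamma_\vartheta-\Gamma_{\bar\vartheta}
-{\rm diag}\big(z_j^\top(\vartheta-\bar\vartheta)\big)\big\|_1
&\le CN(\varepsilon\delta+\delta^2),\\
\|\Gamma_\vartheta-\Id\|_1&\le CN(\varepsilon+\delta).
\end{align*}
The conditional mean and variance of $\frac12\xi^\top M\xi$ are
\[
\tfrac12\tr M\Gamma_\vartheta+\tfrac12\beta^\top M\beta,\qquad
\tfrac12\tr(M\Gamma_\vartheta)^2+\beta^\top M\Gamma_\vartheta M\beta.
\]
Hence $|r_1|\le CN(\varepsilon\delta+\delta^2)+C|Y_n|^2$ and
$|r_2|\le CN(\varepsilon+\delta)+C|Y_n|^2$. The moments of $Y_n$ are bounded.
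By A2 and \eqref{tuning}, $\Ex_\vartheta|r_2|=o(N)$ and
$\Ex_\vartheta r_1^2\le C(N\varepsilon+\varepsilon^{-2})=o(N)$.
\hfill$\square$

We can now construct the estimator. Take any $\varepsilon\to0$ with
$\varepsilon\ge T^{-1/4}$, and put
\[
n=\lceil\varepsilon T\rceil,\qquad m=\lceil\varepsilon^2T\rceil,\qquad
\ell=\frac{T-n}m,\qquad s=\Big\lfloor\frac{N-n-1}m\Big\rfloor.
\]
Then \eqref{tuning} holds, $\ell\sim\varepsilon^{-2}$, and
$s\ge\rho\ell-C\varepsilon\ell$. Among the numbers
$w(\bar\vartheta,\lambda_j)$, at most $\rho\ell+C$ are positive and at most
$\rho\ell+C$ are negative. Keep the first $s$ of each sign and replace the
others by zero. This changes $O(\varepsilon\ell)$ of them. Call the resulting
weights $w_j$.

For window $k$, list the variables $\sqrt{|w_j|}\,\xi_{kj}$ with $w_j>0$ as
$\xi^+_{k1},\ldots,\xi^+_{ks}$, and those with $w_j<0$ as
$\xi^-_{k1},\ldots,\xi^-_{ks}$. Complete the lists by zeros if necessary. At
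the end of the window we read the $s$ sums
\[
\eta_{ki}=\xi^+_{ki}+\xi^-_{ki},
\]
and we update, {\it without reading it}, the quantity
\begin{align}
\label{rec}
Z_k=Z_{k-1}+\frac12\sum_{i=1}^s\eta_{ki}\,(\xi^+_{ki}-\xi^-_{ki}),\qquad Z_0=0.
\end{align}
Given the earlier readings, $Z_m$ is a linear functional of $X$. We take it as
the last reading. Its value is
\[
Z_m=\frac12\sum_{k,j}w_j\xi_{kj}^2.
\]
Thus $n+ms+1\le N$ readings give the statistic \eqref{Delta} with
$M={\rm diag}(w_j)$, although this form may have rank $2ms$. The estimator is
\begin{align}
\label{est}
\psi_T^\star=\psi(\bar\vartheta)+\frac{\cR(\bar\vartheta)}T\,\Delta.
\end{align}
The trajectory need not be stored. The recursion \eqref{rec} uses $2s+1$ linear
registers, and $s$ may grow as slowly as we wish.

The two-stage estimator $\psi_T^\circ$ is defined by the same formula with
$w^\circ$ and $\cR^\circ$. For it we keep the first $s$ nonzero weights and
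read the corresponding $\xi_{kj}$ one by one.

\begin{theorem}
\label{T1}
Let $N=\lfloor\rho T\rfloor$ and let A1 hold. For any designs with $N$
readings, any estimators $\hat\psi_T$ and any $\vartheta_0\in\Theta$,
\[
\lim_{\nu\to0}\,\liminf_{T\to\infty}\,\sup_{|\vartheta-\vartheta_0|\le\nu}
T\,\Ex_\vartheta\big(\hat\psi_T-\psi(\vartheta)\big)^2\ge\cR(\vartheta_0).
\]
If A2 also holds, then uniformly on $\bar\Theta$
\[
T\,\Ex_\vartheta\big(\psi_T^\star-\psi(\vartheta)\big)^2\longrightarrow\cR(\vartheta).
\]
For two-stage designs both statements hold with $\cR^\circ$ and $\psi_T^\circ$
in place of $\cR$ and $\psi_T^\star$.
\end{theorem}
{\bf Proof.} For an integrable function $h$, the sum $\sum_{j\ge1}h(\pi j/T)$
differs from $(T/\pi)\int_0^\infty h$ by at most the total variation of $h$.
Let $h$ be one of $g_+^2,g_-^2,g^2$ and let $\tau=\tau(h)$. The sum of the $N$
largest values of $h(\pi j/T)$ is then at most
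\[
N\tau+\sum_j\big(h(\pi j/T)-\tau\big)_+\le2T\cM(h)+C|u|^2.
\]
So \eqref{diag}, together with \eqref{interlace} for $A_0$, gives
\[
u^\top\cI(\vartheta)u\le TJ(\vartheta,u)+o(T)|u|^2
\]
uniformly in $\vartheta$. The trace of $PA_0^2$ is at most the sum of the $N$
largest eigenvalues of $A_0^2$. Hence for two-stage designs \eqref{diag0} gives
the same inequality with $J^\circ$. Take $u=u(\vartheta_0)$, respectively
$u=u^\circ(\vartheta_0)$, in \eqref{vT}. Letting $T\to\infty$ and then
$\nu\to0$ proves the lower bounds.

For the upper bound, we use \eqref{normal} and the same comparison of sums with
integrals, now with step $\pi/\ell$. Since $O(\varepsilon\ell)$ weights were
changed and $m\ell=T(1+O(\varepsilon))$,
\[
\frac m{2T}\sum_jw_jz_j=\frac{\nabla\psi(\bar\vartheta)}{\cR(\bar\vartheta)}+O(\varepsilon),
\qquad
\frac m{2T}\sum_jw_j^2=\frac1{\cR(\bar\vartheta)}+O(\varepsilon).
\]
Lemma \ref{L3} and Taylor's formula for $\psi$ yield
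\begin{align*}
\Ex_\vartheta(\psi_T^\star|\cF_n)-\psi(\vartheta)
&=O\big(\delta^2+\varepsilon\delta+|r_1|/T\big),\\
T\Var_\vartheta(\psi_T^\star|\cF_n)
&=\cR(\bar\vartheta)+O\big(\varepsilon+|r_2|/T\big).
\end{align*}
The mean square of the first line, multiplied by $T$, is at most
$C(Tn^{-2}+T\varepsilon^2n^{-1})+o(1)\to0$. The expectation of the second line
tends to $\cR(\vartheta)$ uniformly, by A2 and the continuity of $\cR$. The
same calculation applies to $\psi_T^\circ$. \hfill$\square$

The next statement says exactly when adaptation helps.

\begin{proposition}
\label{P3}
Under A1, for every $\rho>0$ and $\vartheta\in\bar\Theta$,
\[
\nabla\psi^\top{\rm I}^{-1}\nabla\psi<\cR\le\cR^\circ\le2\cR.
\]
Moreover, $\cR=\cR^\circ$ if and only if
$g=u(\vartheta)^\top z(\vartheta,\cdot)$ does not change sign.
\end{proposition}
{\bf Proof.} By definition $J^\circ\le J\le2J^\circ$. Also
$J(\vartheta,u)<u^\top{\rm I}u$ for $u\ne0$, because the disjoint sets
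$B(g_\pm^2)$ have finite measure. This proves the inequalities.

Let $u=u(\vartheta)$. If $g$ changes sign, one of the sets $B(g_\pm^2)$ has
measure $\pi\rho$ and the other has positive measure. Since
$\tau(g^2)\ge\tau(g_\pm^2)$, their union contains $B(g^2)$, whose measure is
only $\pi\rho$. Hence
$1/\cR^\circ\le J^\circ(\vartheta,u)<J(\vartheta,u)=1/\cR$.

If $g$ does not change sign, the support of $w$ has measure $\pi\rho$. For any
$u'$ with $u'^\top\nabla\psi=1$, \eqref{normal} and the Cauchy-Schwarz
inequality give
\[
\frac1\cR=\frac1{2\pi}\int w\,u'^\top z\,\dd\lambda
\le\Big(\frac{J^\circ(\vartheta,u')}{\cR}\Big)^{1/2}.
\]
So $\cR^\circ\le\cR$. \hfill$\square$

\section{One-step estimator. Case $N=o(T)$}
\label{sparse}

When readings are rare we can treat all the coordinates of $\vartheta$ at once.
Fix a matrix $\Omega\succeq0$ and the loss $|x|_\Omega^2=x^\top\Omega x$. Set
$z(\vartheta,\infty)=0$. For a probability measure $\mu$ on $[0,\infty]$ put
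$\bar z=\int z\,\dd\mu$ and
\[
\MM(\vartheta,\mu)=\int zz^\top\dd\mu-\frac12\bar z\bar z^\top,\qquad
\MM^\circ(\vartheta,\mu)=\frac12\int zz^\top\dd\mu.
\]
Thus $\MM-\MM^\circ$ is half the covariance matrix of $z$ under $\mu$, and
$\MM^\circ\preceq\MM\preceq2\MM^\circ$. Define
\[
\cR_*(\vartheta)=\inf_\mu\tr\Omega\,\MM(\vartheta,\mu)^{-1},\qquad
\cR_*^\circ(\vartheta)=\inf_\mu\tr\Omega\,\MM^\circ(\vartheta,\mu)^{-1},
\]
the infima being over the measures for which the matrices are nonsingular.

\begin{theorem}
\label{T2}
Let $N\to\infty$, $N/T\to0$, and let A1 hold. For any designs with $N$
readings, any estimators $\hat\vartheta_T$ and any $\vartheta_0\in\Theta$,
\[
\lim_{\nu\to0}\,\liminf_{T\to\infty}\,\sup_{|\vartheta-\vartheta_0|\le\nu}
N\,\Ex_\vartheta|\hat\vartheta_T-\vartheta|_\Omega^2\ge\cR_*(\vartheta_0).
\]
If A2 also holds, there are designs and estimators $\vartheta_T^\star$ such
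that, uniformly on $\bar\Theta$,
\[
N\,\Ex_\vartheta|\vartheta_T^\star-\vartheta|_\Omega^2\le\cR_*(\vartheta)+o(1).
\]
For two-stage designs both statements hold with $\cR_*^\circ$ in place of
$\cR_*$.
\end{theorem}
{\bf Proof.} Let $\mu_1$ have density $e^{-\lambda}$. By A1,
$\MM^\circ(\vartheta,\mu_1)\succeq c\,\Id$ on $\bar\Theta$. The matrix $\MM$ is
concave in $\mu$. So for $\gamma>0$,
\[
\MM(\vartheta,\mu)+\gamma\Id\preceq(1+\gamma/c)\,\MM(\vartheta,\mu'),\qquad
\mu'=\frac{c\mu+\gamma\mu_1}{c+\gamma},
\]
and therefore
\begin{align}
\label{reg}
\tr\Omega\big(\MM(\vartheta,\mu)+\gamma\Id\big)^{-1}\ge\frac{\cR_*(\vartheta)}{1+\gamma/c}.
\end{align}
Since $\MM$ is Lipschitz in $\vartheta$, uniformly in $\mu$, this also shows
that $\cR_*$ is continuous. The same holds for $\MM^\circ$ and $\cR_*^\circ$.

For the lower bound, associate with a design the probability measure
$\mu_\vartheta$ which has mass $N^{-1}\Ex_\vartheta\langle e_j,Pe_j\rangle$ at
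$\pi j/T$. It does not depend on $u$. We have
$\Ex_\vartheta\tr PA_0^2=N\int g^2\dd\mu_\vartheta$ and
\[
\Ex_\vartheta\|PA_0P\|^2\ge\frac1N\Ex_\vartheta(\tr PA_0)^2
\ge N\Big(\int g\,\dd\mu_\vartheta\Big)^2.
\]
By \eqref{diag} and \eqref{blocks},
$\cI(\vartheta)\preceq N\,\MM(\vartheta,\mu_\vartheta)+o(N)\Id$. Put
$\bar\mu=\int\mu_\vartheta\,q\,\dd\vartheta$. The Lipschitz property and
concavity give
\[
\mathbb B\preceq N\big[\MM(\vartheta_0,\bar\mu)+(C\nu+o(1))\Id\big].
\]
Apply \eqref{vT} with $\psi=x^\top\vartheta$ and $u=\mathbb B^{-1}x$, where $x$
runs over an orthonormal eigenbasis of $\Omega$. This bounds the Bayes risk
from below by $\tr\Omega\mathbb B^{-1}$, and \eqref{reg} finishes the argument.
For two-stage designs use \eqref{diag0}, which gives $\MM^\circ$ in place of
$\MM$.

For the upper bound fix $\gamma>0$. Finitely supported measures on $(0,\infty)$
are weakly dense. By continuity and compactness we can assign to each
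$\vartheta\in\bar\Theta$, measurably, one of finitely many such measures, so
that $\MM^{-1}$ is bounded and
$\tr\Omega\MM^{-1}\le\cR_*(\vartheta)+\gamma$. Put
\[
\varepsilon=\max\big\{(N/T)^{1/2},N^{-1/4}\big\},\quad
n=\lceil\varepsilon N\rceil,\quad m=N-n-p,\quad\ell=\frac{T-n}m.
\]
Then \eqref{tuning} holds. Take the measure assigned to $\bar\vartheta$, move
its atoms to the nearest frequencies $\lambda_j$, and round its masses to
multiples of $1/m$ with sum one. This changes $\MM$ by $o(1)$. Denote the new
masses by $\omega_j$, and the corresponding mean and matrix at $\bar\vartheta$
by $\bar z$ and $\bar\MM$.

On window $k$ we read $\eta_k=\sum_j\sqrt{\omega_j}\,\xi_{kj}$ and update,
without reading it, the vector
\[
Z_k=Z_{k-1}+\eta_k\sum_j\sqrt{\omega_j}\,\big(z_j-\tfrac12\bar z\big)\xi_{kj},
\qquad Z_0=0.
\]
This needs $2p+1$ linear registers. The last $p$ readings are the components of
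$Z_m$. For any $u$ we have $u^\top Z_m=\frac12\xi^\top M\xi$, where $M$
consists of $m$ equal diagonal blocks $vh^\top+hv^\top$ with
\[
v_j=\sqrt{\omega_j},\qquad h_j=\sqrt{\omega_j}\,u^\top\big(z_j-\tfrac12\bar z\big).
\]
Since $|v|=1$ and $\langle v,h\rangle=\frac12u^\top\bar z$,
\[
\frac12\sum_{k,j}M_{kj,kj}\,z_j^\top=m\,u^\top\bar\MM,\qquad
\frac12\|M\|^2=m\big(|h|^2+\langle v,h\rangle^2\big)=m\,u^\top\bar\MM u.
\]
Center each component of $Z_m$ as in \eqref{Delta}, call the resulting vector
$\Delta$, and set
\[
\vartheta_T^\star=\bar\vartheta+(m\bar\MM)^{-1}\Delta.
\]
By Lemma \ref{L3} the conditional bias has mean square $o(1/N)$. The
conditional covariance is $(m\bar\MM)^{-1}$ up to a term of mean norm $o(1/N)$.
Hence $N\Ex_\vartheta|\vartheta_T^\star-\vartheta|^2_\Omega\le
\cR_*(\vartheta)+\gamma+o(1)$ uniformly. It remains to let $\gamma$ tend to
zero slowly enough with $T$.

For the two-stage estimator, assign the measures using $\MM^\circ$. Allot
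$m\omega_j$ windows to the frequency $\lambda_j$ and read $\xi_{kj}$ on each of
them. Replace $Z_m$ by $\frac12\sum z_j\xi_{kj}^2$, summed over the variables
read. The two displayed identities then hold with $\MM^\circ$ in place of
$\MM$, and the rest is unchanged. \hfill$\square$

\section{Scalar model. Cases $\vartheta=f$, $b$, $a$ and $(f,b)$}
\label{scalar}

By Proposition \ref{P1}, both theorems apply to the five scalar cases without
further assumptions. Recall that $r^2=f^2+a^2b^2/\sigma^2$.

\begin{corollary}
\label{C1}
Let $\vartheta$ be $f$, $b$ or $a$, let $\psi(\vartheta)=\vartheta$ and
$N=\lfloor\rho T\rfloor$. Then
\[
\frac1\cR=\frac1{\cR^\circ}=\frac1{2\pi}\int_0^{\pi\rho}z(\vartheta,\lambda)^2\,\dd\lambda,
\]
and this risk is attained by a fixed design that does not depend on
$\vartheta$. For $\vartheta=b$ or $a$ the best efficiency relative to the
continuous trajectory is
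\[
\frac1{{\rm I}\,\cR}=\frac2\pi\Big(\arctan x+\frac x{1+x^2}\Big),\qquad x=\frac{\pi\rho}r.
\]
As $\rho\to\infty$, the loss of efficiency is of exact order $\rho^{-3}$ for
$b$ and $a$, and $\rho^{-7}$ for $f$.
\end{corollary}
{\bf Proof.} Each function in \eqref{z} has constant sign and strictly
decreasing modulus. So $B(z^2)=(0,\pi\rho)$ for every $\vartheta$, and the
readings of $\psi_T^\circ$ are fixed, up to known factors. The formula and the
two orders follow by integrating the squares of \eqref{z}. \hfill$\square$

For $\rho=1$ this is the best asymptotic constant for a preliminary estimator
with as many readings as that of \cite{K19}. The latter has limit variance
$2\sum_{k\in\mathbb Z}c_k^2/\dot\Phi_1^2$, where $c_0=\Phi_1$ and
$c_k=\Phi_2e^{-f(|k|-1)}$, $k\neq0$, are the stationary covariances of the
increments. For $a=b=f=\sigma=1$ the rounded values are:
\begin{center}
\begin{tabular}{c|ccc}
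 & preliminary estimator of \cite{K19} & $\cR$ for $\rho=1$ & ${\rm I}^{-1}$\\\hline
$\vartheta=f$ & 17.7 & 11.0 & 11.0\\
$\vartheta=b$ & 7.25 & 5.84 & 5.66
\end{tabular}
\end{center}

With two unknown coefficients fixed designs are no longer optimal.

\begin{corollary}
\label{C2}
Let $\vartheta=(f,b)$.
\begin{enumerate}
\item If $\psi=f$ or $\psi=b$, then $\cR<\cR^\circ$ for all $\rho$ and
$\vartheta$.
\item If $\psi=f$, then
\[
\rho\,\cR/f^2\ge1,\qquad\rho\,\cR^\circ/f^2\ge2.
\]
The left-hand sides tend to $1$ and $2$ as $\rho/f\to0$ and $r/f\to\infty$. In
particular, the factor $2$ in Proposition \ref{P3} is sharp.
\item If $\Omega$ is positive definite, then $\cR_*<\cR_*^\circ\le2\cR_*$ for
all $\vartheta$.
\end{enumerate}
The same holds with $a$ in place of $b$.
\end{corollary}
{\bf Proof.} 1. For $\psi=f$, \eqref{normal} gives $\int wz_b\,\dd\lambda=0$.
Since $z_b>0$ and $\int w^2>0$, the function $w$ changes sign. For $\psi=b$ use
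$z_f<0$ in the same way. Proposition \ref{P3} applies.

2. Put $x=f^2/(\lambda^2+f^2)$ and $y=r^2/(\lambda^2+r^2)$, so that
$0\le x\le y\le1$. Since $S=\sigma^2(\lambda^2+r^2)/(\lambda^2+f^2)$, the
directions with $u^\top\nabla\psi=1$ give exactly the functions
\[
g=\frac2f\,(ty-x),\qquad t\in\mathbb R.
\]
For $t=1/2$ we have $|g|\le1/f$. Hence $J\le\rho/f^2$ and
$J^\circ\le\rho/(2f^2)$, which are the two lower bounds.

Fix $\gamma\in(0,1/3)$, and let $\rho/f$ be small and $r/f$ large. Then
$x\ge1-\gamma$ on $(0,\pi\rho)$, while $x\le\gamma$ and $y\ge1-\gamma$ on
$(\sqrt{fr},\sqrt{fr}+\pi\rho)$. Use the first interval for $g_-$ and the
second for $g_+$. For $0\le t\le1$ this gives
\[
J\ge\frac{2\rho}{f^2}\Big[(1-\gamma-t)_+^2+(t-2\gamma)_+^2\Big]
\ge\frac\rho{f^2}(1-3\gamma)^2.
\]
For $t<0$ or $t>1$, one interval alone gives $J\ge2\rho(1-2\gamma)^2/f^2$. Thus
$\rho\cR/f^2\to1$. The second limit follows from $\cR^\circ\le2\cR$.

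3. Since $\Omega$ is positive definite, the matrices $\MM^\circ$ stay uniformly
nonsingular along a minimizing sequence. By weak compactness $\cR_*^\circ$ is
attained at some $\mu$. As $\MM^\circ(\vartheta,\mu)$ has rank two, $z$ is not
constant under $\mu$. So $\MM-\MM^\circ$ is nonnegative definite and nonzero,
and $\tr\Omega\MM^{-1}<\tr\Omega(\MM^\circ)^{-1}$. The other inequality follows
from $\MM\preceq2\MM^\circ$. \hfill$\square$

\section{Discussion}

\begin{enumerate}
\item The proof of Proposition \ref{P2} does not use the equations
\eqref{X}--\eqref{Y}. It applies to any centered Gaussian vector with a smooth
nonsingular covariance matrix. In that setting, at a given $\vartheta$, the
bound \eqref{info} is sharp up to one reading. Let $\xi_j$ be the whitened
coordinates in an eigenbasis of $A$, and form $\frac12\sum\alpha_j\xi_j^2$ over
the at most $2N$ signed eigenvalues occurring in \eqref{info}. The pairing used
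in \eqref{rec} obtains this form with $N+1$ readings. Its variance and the
derivative of its mean both equal the right-hand side of \eqref{info}. By the
Cram\'er-Rao inequality these readings carry at least that much information.

\item For a fixed rate $\rho$ we have solved the problem for each real function
of $\vartheta$, with a design that depends on the function. We have not found
the exact risk at a fixed rate for a quadratic loss of rank two or more. By
\eqref{identity}, this leads to minimizing $\sum_i\|QA_iQ\|^2$ for several
operators $A_i$ and one projection $Q$.

\item The recursion \eqref{rec} multiplies stored integrals by readings taken
at the end of their window. One may forbid this, and require every weight
$\varphi_k(t)$ to be determined by readings completed before time $t$. This
class contains the design of $\psi_T^\circ$, so its minimax constant lies
between $\cR$ and $\cR^\circ$. We do not know its value when these differ.
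Sampling at stopping times of the continuous trajectory, studied for state
estimation in \cite{RMB12}, is not of the form \eqref{design}, and our lower
bounds do not cover it.
\end{enumerate}

\end{document}
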